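\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\vl}{\bm{\ell}}
\DeclareMathOperator{\reg}{Reg}

\title{A Short Proof of Faster No-Regret Convergence to\\ Extensive-Form Correlated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

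\begin{document}
\maketitle

\begin{abstract}
Anagnostides, Farina, Kroer, Celli, and Sandholm (2022) showed that uncoupled no-regret dynamics can approach the set of \emph{extensive-form correlated equilibria (EFCE)} at a rate of $O(T^{-3/4})$, with a constant polynomial in the size of the game. The difficult step, both there and in later work with better rates, is to show that the fixed points played by the learners move slowly. We give a short, self-contained proof of their theorem. Each player runs one copy of optimistic multiplicative weights over its trigger deviations, and plays a stationary distribution of the random walk that these deviations induce on its pure strategies. This walk can have exponentially many states. However, its restriction to the information sets along one path is again a Markov chain, with no more states than there are actions on the path. Stability then follows from the elementary perturbation bound that is used for normal-form games. The dynamics run in polynomial time per iteration.
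\end{abstract}

\section{Introduction}

When no-regret learners play a game repeatedly, their average play approaches a set of equilibria. Worst-case regret bounds give a rate of $O(T^{-1/2})$ after $T$ rounds. Learners who face one another can do better, because each of them observes utilities that change slowly. In normal-form games, a brief argument along these lines gives a rate of $O(T^{-3/4})$, both for coarse correlated equilibria \citep{Syrgkanis15} and for correlated equilibria \citep{Chen20}.

For games with sequential moves and imperfect information, a natural counterpart of correlated equilibrium is the \emph{extensive-form correlated equilibrium (EFCE)} of \citet{Stengel08}. Learning dynamics for EFCE were found by \citet{Celli20}, given a rate of $O(T^{-1/2})$ by \citet{Farina22}, and accelerated to $O(T^{-3/4})$ by \citet{AFKCS22}. The last proof is much longer than its normal-form predecessors. A player's strategy is built from one Markov chain per information set, and each chain depends on the stationary distributions of the chains above it. The normal-form perturbation bound, applied level by level, loses a factor exponential in the depth, and much of the proof is spent avoiding this loss. This raises the following question:
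\begin{quote}
\centering
\emph{Can acceleration for EFCE be proved as simply as in normal-form games?}
\end{quote}
We show that it can, by using one Markov chain for each \emph{path} of information sets.

\subsection{Contributions}

We give a new proof of the main theorem of \citet[Theorem~1.1]{AFKCS22}.

\begin{theorem}\label{thm:main}
Every multiplayer general-sum extensive-form game with perfect recall admits uncoupled no-regret learning dynamics whose correlated distribution of play after $T$ rounds is an $O(T^{-3/4})$-approximate EFCE. The hidden constant is polynomial in the size of the game.
\end{theorem}

The new ingredient is Lemma~\ref{lem:path}. Fix a path in a player's tree of information sets, and record only how a pure strategy behaves along it. There are few possible records, since a record just says where the strategy leaves the path. Moreover, the record after a trigger deviation is determined by the record before it. As a result, each coordinate of the played strategy can be read off a single small Markov chain, whose transition probabilities are sums of the learner's weights. No chain depends on the solution of another, so errors do not propagate down the tree.

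The rest is the normal-form argument. It uses two standard lemmas, each proved in a few lines in Appendix~\ref{app:proofs}. Beyond the sequence-form representation, we assume only Jensen's inequality, Hoeffding's lemma, and the existence of stationary distributions for finite Markov chains. The regret circuits, the special regularizer, the determinant expansions, and the induction over partial fixed points in the original proof are all avoided. Section~\ref{sec:complexity} checks that the simpler dynamics are still efficient; it is not needed for Theorem~\ref{thm:main}.

\subsection{Further Related Work}

We know of two later results that imply Theorem~\ref{thm:main}. Both attain the better rate $O(\log T/T)$, which we do not claim here. \citet{AFS23} combine logarithmically regularized learners with a bound on the degree of the fixed points as rational functions. That bound relies on the characterization of stationary distributions in \citet{AFKCS22} and on an induction over the tree. \citet{Pollatos26} handle all linear deviations. They use a log-barrier learner, and derive stability from a sign property of a resolvent trace, a regularized Perron equation, and a Bernstein inequality. They also give a probabilistic argument for general polytopes, based on random compositions of deviations with a reset, which yields the slower rate $\widetilde O(T^{-2/3})$. Recent constant bounds on external regret \citep{Liu26,Soleymani26} concern coarse correlated equilibria. Fast swap-regret bounds for normal-form games depend polynomially on the number of pure strategies, which can be exponential in the size of the tree.

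Our algorithm is assembled from known parts. Learning over deviations and playing a fixed point is the method of \citet{Stoltz07} and \citet{Gordon08}. \citet{Bai22} applied it with multiplicative weights over all deterministic trigger deviations, obtaining $O(\sqrt T)$ regret and an efficient implementation. We add optimism \citep{Rakhlin13} to their algorithm. The plan of the analysis, in which multiplicatively stable weights give stable stationary distributions and hence predictable utilities, is that of \citet{Chen20} and \citet{AFKCS22}. The perturbation bound is due to \citet{OCinneide93}, and Lemma~\ref{lem:path} exhibits an instance of \emph{lumpability} in the sense of \citet{Kemeny60}. We are not aware of an earlier use of this lumping for trigger deviations.

\section{Preliminaries}\label{sec:prel}

We mostly follow the notation of \citet{AFKCS22}. The $k$-th coordinate of a vector $\bm x$ is $\bm x[k]$, and $\Delta(X)$ is the set of probability distributions on a finite set $X$.

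\paragraph{Conventions.} Two nonnegative numbers, vectors, or matrices $\bm x,\bm y$ are \emph{$\kappa$-close} if $e^{-\kappa}\bm y\le \bm x\le e^{\kappa}\bm y$ entrywise. Linear maps with nonnegative coefficients preserve $\kappa$-closeness. The parameters add under products, and normalizing two vectors to have sum $1$ at most doubles $\kappa$. If the numbers $a,b$ are $\kappa$-close, then $|a-b|\le \tanh(\kappa/2)(a+b)\le\kappa(a+b)/2$. Hence $\kappa$-close probability distributions are at $\ell_1$ distance at most $\kappa$.

\subsection{Extensive-Form Games}

The game has $n$ players and a finite set of leaves $\cZ$. At a leaf $z$, player $i$ receives $u_i(z)\in[-1,1]$, and $p_c(z)$ denotes the product of the chance probabilities on the way to $z$. Player $i$ has a nonempty set $\cJ_i$ of information sets, with actions $\cA_j$ at $j\in\cJ_i$. Its \emph{sequences} are the pairs in $\Sigma_i^*=\{(j,a):j\in\cJ_i,\ a\in\cA_j\}$ and the empty sequence $\varnothing$; together they form $\Sigma_i$.

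By perfect recall, every $j\in\cJ_i$ has a well-defined \emph{parent sequence} $\sigma_j$, namely the player's last sequence before $j$. We call $j$ a \emph{root} if $\sigma_j=\varnothing$. Making $j$ a child of $\sigma_j$, and $(j,a)$ a child of $j$, arranges the player's sequences and information sets in a tree. We write $\preceq$ for the ancestor-or-equal order of this tree, and put $\Sigma_j=\{\sigma\in\Sigma_i:\sigma\succeq j\}$.

\paragraph{Sequence-form strategies.} The strategy set of player $i$ is
\[
\cQ_i=\Big\{\vq\in\R_{\ge0}^{\Sigma_i}:\ \vq[\varnothing]=1,\quad \sum_{a\in\cA_j}\vq[(j,a)]=\vq[\sigma_j]\ \text{ for all } j\in\cJ_i\Big\}.
\]
It is the convex hull of its set $\Pi_i$ of $0/1$ points, the \emph{pure strategies}. A pure strategy $\vpi$ \emph{prescribes} $\sigma$ if $\vpi[\sigma]=1$. It prescribes at most one sequence at each information set and exactly one at each root. If it prescribes $\sigma$, it also prescribes every sequence preceding $\sigma$. The set $\Pi_j$ of \emph{continuations} at $j$ consists of the vectors in $\{0,1\}^{\Sigma_i}$ that vanish outside $\Sigma_j$, prescribe exactly one sequence at $j$, and satisfy the displayed equation at each information set strictly below $j$.

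Let $\sigma_{k,z}$ be the last sequence of player $k$ before the leaf $z$. A profile $\vq=(\vq_1,\dots,\vq_n)$ induces a probability distribution $\rho_{\vq}$ on the leaves, and expected utilities, given by
\begin{equation}\label{eq:leaves}
\rho_{\vq}(z)=p_c(z)\prod_{k=1}^n\vq_k[\sigma_{k,z}],\qquad u_i(\vq)=\sum_{z\in\cZ}\rho_{\vq}(z)\,u_i(z).
\end{equation}

\subsection{Optimistic Regret Minimization}

Consider gain vectors $\vg^{(1)},\vg^{(2)},\ldots\in\R^d$, and set $\vg^{(0)}=\bm0$. \emph{Optimistic multiplicative weights} with learning rate $\eta>0$ outputs at time $t$ the probability distribution
\begin{equation}\label{eq:omwu}\tag{OMWU}
\vp^{(t)}[k]\ \propto\ \exp\Big(\eta\,\vg^{(t-1)}[k]+\eta\sum_{s=1}^{t-1}\vg^{(s)}[k]\Big).
\end{equation}
We use the following form of its standard guarantee \citep{Rakhlin13,Syrgkanis15}, proved in Appendix~\ref{app:omwu}.

\begin{lemma}\label{lem:omwu}
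For every $\eta>0$ and every sequence of gains,
\[
\max_{k}\sum_{t=1}^T\vg^{(t)}[k]-\sum_{t=1}^T\langle\vp^{(t)},\vg^{(t)}\rangle\le\frac{\log d}{\eta}+\frac\eta2\sum_{t=1}^T\|\vg^{(t)}-\vg^{(t-1)}\|_\infty^2 .
\]
\end{lemma}

\subsection{Extensive-Form Correlated Equilibrium}\label{sec:efce}

\begin{definition}[Trigger deviation]
A \emph{trigger deviation} of player $i$ is a pair $\phi=(\hat\sigma,\hat\vpi)$, consisting of a trigger $\hat\sigma=(\hat\jmath,a)\in\Sigma_i^*$ and a continuation $\hat\vpi\in\Pi_{\hat\jmath}$. It acts on $\Pi_i$ as follows. If $\vpi[\hat\sigma]=0$, then $\phi(\vpi)=\vpi$. Otherwise, $\phi(\vpi)$ agrees with $\hat\vpi$ on $\Sigma_{\hat\jmath}$ and with $\vpi$ elsewhere. The set of all such pairs is $\Psi_i$.
\end{definition}

Since $|\Psi_i|\le|\Sigma_i|2^{|\Sigma_i|}$, we have $\log|\Psi_i|\le2|\Sigma_i|$. Both cases of the definition are covered by the formula
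\begin{equation}\label{eq:linear}
\phi(\vpi)[\sigma]=\mathbf 1\{\sigma\not\succeq\hat\sigma\}\,\vpi[\sigma]+\hat\vpi[\sigma]\,\vpi[\hat\sigma].
\end{equation}
Indeed, if $\vpi[\hat\sigma]=0$, then $\vpi$ vanishes at every $\sigma\succeq\hat\sigma$; and if $\vpi[\hat\sigma]=1$, it vanishes at every $\sigma\in\Sigma_{\hat\jmath}$ with $\sigma\not\succeq\hat\sigma$. Formula~\eqref{eq:linear} extends $\phi$ to a linear map with nonnegative coefficients that sends $\cQ_i$ into itself.

\begin{definition}[EFCE]
A distribution $\mu$ on $\Pi_1\times\dots\times\Pi_n$ is an \emph{$\epsilon$-approximate EFCE} if, for every player $i$ and every $\phi\in\Psi_i$,
\[
\E_{\vpi\sim\mu}\big[u_i(\phi(\vpi_i),\vpi_{-i})-u_i(\vpi)\big]\le\epsilon .
\]
\end{definition}

In round $t$ of repeated play, player $i$ chooses $\vq_i^{(t)}\in\cQ_i$. It then observes the vector $\vl_i^{(t)}$ that represents the linear function $u_i(\cdot,\vq_{-i}^{(t)})$. The dynamics are \emph{uncoupled} if each player uses only its own tree and its own observations. The gain of a deviation $\phi\in\Psi_i$ in round $t$ is
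\begin{equation}\label{eq:gain}
\vg_i^{(t)}[\phi]=\big\langle\vl_i^{(t)},\phi(\vq_i^{(t)})-\vq_i^{(t)}\big\rangle=u_i\big(\phi(\vq_i^{(t)}),\vq_{-i}^{(t)}\big)-u_i(\vq^{(t)})\in[-2,2],
\end{equation}
and the player's \emph{trigger regret} is $\reg_i^T=\max_{\phi\in\Psi_i}\sum_{t=1}^T\vg_i^{(t)}[\phi]$.

As in \citet{AFKCS22}, the \emph{correlated distribution of play} is $\bar\mu=\frac1T\sum_{t=1}^T\mu_1^{(t)}\otimes\dots\otimes\mu_n^{(t)}$, where $\mu_i^{(t)}\in\Delta(\Pi_i)$ is any distribution with mean $\vq_i^{(t)}$. Because $\phi$ is linear and $u_i$ is multilinear, the expected benefit of $\phi$ under $\bar\mu$ equals $\frac1T\sum_t\vg_i^{(t)}[\phi]$. So $\bar\mu$ is an $\epsilon$-approximate EFCE whenever $\max_i\reg_i^T\le\epsilon T$.

\section{Minimizing Trigger Regret with Optimism}\label{sec:dynamics}

A distribution $\vp\in\Delta(\Psi_i)$ defines a Markov chain on $\Pi_i$, which we call the \emph{$\vp$-walk}: from $\vpi$, draw $\phi\sim\vp$ and move to $\phi(\vpi)$. In round $t$, player $i$ does the following.
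\begin{enumerate}
\item Form $\vp_i^{(t)}\in\Delta(\Psi_i)$ by applying \eqref{eq:omwu} to the past gains $\vg_i^{(1)},\dots,\vg_i^{(t-1)}$.
\item Play the mean $\vq_i^{(t)}$ of a stationary distribution of the $\vp_i^{(t)}$-walk.
\item Observe $\vl_i^{(t)}$, which determines $\vg_i^{(t)}$ through \eqref{eq:gain}.
\end{enumerate}
These dynamics are uncoupled. By stationarity and linearity, the strategy played is a fixed point: $\sum_\phi\vp_i^{(t)}[\phi]\,\phi(\vq_i^{(t)})=\vq_i^{(t)}$. Therefore $\langle\vp_i^{(t)},\vg_i^{(t)}\rangle=0$. However the other players behave, Lemma~\ref{lem:omwu} gives
\begin{equation}\label{eq:regret}
\reg_i^T\le\frac{\log|\Psi_i|}{\eta}+\frac\eta2\sum_{t=1}^T\|\vg_i^{(t)}-\vg_i^{(t-1)}\|_\infty^2 .
\end{equation}

\section{Faster Convergence to EFCE}\label{sec:main}

It remains to show that the gains change slowly when all players follow these dynamics. Section~\ref{sec:stability} proves that close weights produce close strategies, and Section~\ref{sec:completing} deduces Theorem~\ref{thm:main}.

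\subsection{Stability of the Fixed Points}\label{sec:stability}

For $j\in\cJ_i$, collect all sequences at the information sets on the path to $j$:
\[
S_j=\{(j',a):\ j'\preceq j,\ a\in\cA_{j'}\}.
\]
Let $m$ be the largest value of $|S_j|$ over all information sets of all players. Clearly $m\le\max_i|\Sigma_i|$.

\begin{lemma}[Restriction to a path]\label{lem:path}
Fix $j\in\cJ_i$, write $S=S_j$, and let $X=\{\vpi|_S:\vpi\in\Pi_i\}$ be the set of restrictions of pure strategies to the coordinates in $S$. Then:
\begin{enumerate}[(i)]
\item $|X|\le m$;
\item each $\phi\in\Psi_i$ induces a map $\bar\phi:X\to X$ such that $\phi(\vpi)|_S=\bar\phi(\vpi|_S)$ for all $\vpi\in\Pi_i$;
\item for all $x,y\in X$ there is $\phi\in\Psi_i$ with $\bar\phi(x)=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r\preceq j$ be the root information set on the path to $j$.

(i) A pure strategy $\vpi$ prescribes a sequence at $r$, so there is a deepest $\sigma\in S$ that it prescribes. It also prescribes all sequences preceding $\sigma$, and at most one sequence per information set. Thus $\vpi|_S$ is the indicator of $\{\sigma'\in S:\sigma'\preceq\sigma\}$, and $|X|\le|S|$.

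(ii) Let $\phi=(\hat\sigma,\hat\vpi)$ with $\hat\sigma=(\hat\jmath,a)$, and let $\sigma\in S$. By \eqref{eq:linear}, $\phi(\vpi)[\sigma]$ depends only on $\vpi[\sigma]$ and, when $\hat\vpi[\sigma]\neq0$, on $\vpi[\hat\sigma]$. In the latter case $\hat\jmath\preceq\sigma$, so $\hat\jmath$ lies on the path and $\hat\sigma\in S$.

(iii) Write $x=\vpi|_S$ and $y=\vpi'|_S$. Take as trigger the sequence that $\vpi$ prescribes at $r$, and as continuation the part of $\vpi'$ on $\Sigma_r$. Then $\phi(\vpi)$ agrees with $\vpi'$ on $\Sigma_r\supseteq S$.
\end{proof}

For example, suppose that $r$ has actions $1,2$, and that $j$ directly follows action $1$ and has actions $3,4$. Then $X$ consists of the indicators of $\{2\}$, $\{1,3\}$, and $\{1,4\}$, however large the rest of the game is.

The lemma lets us replace the walk by a chain with at most $m$ states. To that chain we apply the following classical bound \citep[cf.][]{OCinneide93}, proved in Appendix~\ref{app:markov}.

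\begin{lemma}\label{lem:markov}
If two $d\times d$ row-stochastic matrices with positive entries are $\kappa$-close, then their stationary distributions are $2d\kappa$-close.
\end{lemma}

\begin{proposition}[Stability]\label{prop:stability}
Let $\vp,\vp'\in\Delta(\Psi_i)$ have positive entries and be $\kappa$-close. Let $\mu,\mu'$ be stationary distributions of the $\vp$-walk and the $\vp'$-walk. Then their means $\vq,\vq'$ are $2m\kappa$-close.
\end{proposition}

\begin{proof}
Both means equal $1$ at $\varnothing$. Fix a sequence $\sigma=(j,a)$, and take $S$ and $X$ from Lemma~\ref{lem:path}. Define a row-stochastic matrix on $X$ by
\[
\mathbf P[x,y]=\sum_{\phi:\ \bar\phi(x)=y}\vp[\phi],
\]
and define $\mathbf P'$ in the same way from $\vp'$. These matrices are $\kappa$-close, and their entries are positive by~(iii).

Draw $\vpi\sim\mu$ and $\phi\sim\vp$ independently, and let $\nu$ be the law of $\vpi|_S$. Since $\phi(\vpi)$ also has law $\mu$, part~(ii) shows that $\bar\phi(\vpi|_S)$ also has law $\nu$. In other words, $\nu$ is stationary for $\mathbf P$. Likewise, the law $\nu'$ obtained from $\mu'$ is stationary for $\mathbf P'$. By (i) and Lemma~\ref{lem:markov}, $\nu$ and $\nu'$ are $2m\kappa$-close. As $\sigma\in S$, so are $\vq[\sigma]=\sum_{x}\nu(x)\,x[\sigma]$ and $\vq'[\sigma]=\sum_x\nu'(x)\,x[\sigma]$.
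\end{proof}

\subsection{Completing the Proof}\label{sec:completing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let all players follow the dynamics of Section~\ref{sec:dynamics} with the same $\eta>0$, and fix $t\ge2$. From round $t-1$ to round $t$, the exponents of player $k$ in \eqref{eq:omwu} change by $\eta(2\vg_k^{(t-1)}-\vg_k^{(t-2)})$. Each entry of this vector is at most $6\eta$ in absolute value, so $\vp_k^{(t)}$ and $\vp_k^{(t-1)}$ are $12\eta$-close. By Proposition~\ref{prop:stability}, $\vq_k^{(t)}$ and $\vq_k^{(t-1)}$ are $24m\eta$-close.

By \eqref{eq:leaves}, the leaf distributions of the two rounds are then $24nm\eta$-close, and so $|u_i(\vq^{(t)})-u_i(\vq^{(t-1)})|\le24nm\eta$. The same holds if a deviation $\phi\in\Psi_i$ is applied to player $i$'s strategy in both rounds, because $\phi$ has nonnegative coefficients. Hence
\begin{equation}\label{eq:variation}
\|\vg_i^{(t)}-\vg_i^{(t-1)}\|_\infty\le48nm\eta\qquad(t\ge2).
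\end{equation}
Substituting this and $\|\vg_i^{(1)}\|_\infty\le2$ into \eqref{eq:regret} gives
\begin{equation}\label{eq:final}
\reg_i^T\le\frac{\log|\Psi_i|}{\eta}+2\eta+1152\,n^2m^2\eta^3T .
\end{equation}
Take $\eta=T^{-1/4}$. By Section~\ref{sec:efce}, the correlated distribution of play is an $\epsilon$-approximate EFCE with
\[
\epsilon=\big(2\max_i|\Sigma_i|+2+1152\,n^2m^2\big)\,T^{-3/4}.
\]
Finally, each learner has no regret against arbitrary opponents as well. We always have $\|\vg_i^{(t)}-\vg_i^{(t-1)}\|_\infty\le4$, so \eqref{eq:regret} gives $\reg_i^T\le2|\Sigma_i|T^{1/4}+8T^{3/4}=o(T)$.
\end{proof}

\begin{remark}[Choice of the learning rate]
The choice $\eta=T^{-1/4}$ needs no information about the game. Three standard variations are available.
\begin{enumerate}[(a)]
\item If the players know $n$, $m$, and a number $L\ge\max\{1,\max_i\log|\Psi_i|\}$, then $\eta=(L/(n^2m^2T))^{1/4}$ in \eqref{eq:final} gives $\reg_i^T=O(\sqrt{nm}\,L^{3/4}T^{1/4})$ with an absolute constant.
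\item If $T$ is unknown, all players can restart at each round $2^k$ with $\eta=2^{-k/4}$. Trigger regret is subadditive over epochs, so the bounds in the proof grow only by a constant factor.
\item A player who knows $n$ and $m$ can restart with $\eta=T^{-1/2}$ the first time \eqref{eq:variation} fails. This never happens in self-play, and by \eqref{eq:regret} it guarantees $O(\sqrt T)$ regret against arbitrary opponents.
\end{enumerate}
\end{remark}

\section{Complexity of Each Iteration}\label{sec:complexity}

The sets $\Psi_i$ and $\Pi_i$ can be exponentially large, but a player never has to list them. The weights factor over the tree, as observed by \citet{Bai22}, and the fixed point can be computed from the top down, as in \citet{Farina22}. Appendix~\ref{app:complexity} gives the details.

\begin{proposition}\label{prop:complexity}
Given the observed utility vectors, player $i$ can carry out each round of the dynamics with $O\big(|\Sigma_i|^2+\sum_{j\in\cJ_i}|\cA_j|^3\big)$ arithmetic operations and evaluations of the exponential function.
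\end{proposition}

Thus, as in \citet{AFKCS22}, a round costs one pass over the tree for each trigger and one small linear system for each information set.

\section{Conclusions}

We proved the $O(T^{-3/4})$ rate for EFCE by adding one observation to the normal-form argument: trigger deviations act on the restrictions of pure strategies to a path, and there are few such restrictions. The observation uses the fact that a trigger affects play only at and below its own information set. General linear deviations may consult other branches of the tree. It would be interesting to know whether the stability theorem of \citet{Pollatos26} for that class has a similarly short proof.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:omwu}}\label{app:omwu}

Let $W^{(t)}=\sum_k\exp\big(\eta\sum_{s=1}^t\vg^{(s)}[k]\big)$. With expectations taken over $k\sim\vp^{(t)}$,
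\[
\log\frac{W^{(t)}}{W^{(t-1)}}
=\log\E\,e^{\eta(\vg^{(t)}[k]-\vg^{(t-1)}[k])}-\log\E\,e^{-\eta\vg^{(t-1)}[k]}
\le\eta\langle\vp^{(t)},\vg^{(t)}\rangle+\frac{\eta^2}{2}\|\vg^{(t)}-\vg^{(t-1)}\|_\infty^2 .
\]
For the first logarithm we used Hoeffding's lemma, which states that $\log\E e^Y\le\E Y+c^2/2$ when $|Y|\le c$. For the second we used Jensen's inequality, $\log\E e^Y\ge\E Y$. Now sum over $t$, and use $W^{(0)}=d$ and $\log W^{(T)}\ge\eta\max_k\sum_{t=1}^T\vg^{(t)}[k]$. \qed

\subsection{Proof of Lemma~\ref{lem:markov}}\label{app:markov}

We can pass from one matrix to the other by replacing one row at a time. It therefore suffices to prove $2\kappa$-closeness when the matrices differ only in row $s$. Let $\mathbf N$ be their common submatrix with row and column $s$ deleted, and let $\bm b,\bm b'$ be the two versions of row $s$ with entry $s$ deleted.

Stationary distributions of positive matrices are positive, so we may rescale both to have coordinate $s$ equal to $1$. Their remaining coordinates form row vectors satisfying $\bm y=\bm b+\bm y\mathbf N$ and $\bm y'=\bm b'+\bm y'\mathbf N$. Every row sum of $\mathbf N$ is less than $1$, and hence
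\[
\bm y=\bm b\sum_{k\ge0}\mathbf N^k,\qquad \bm y'=\bm b'\sum_{k\ge0}\mathbf N^k .
\]
The matrix $\sum_k\mathbf N^k$ is nonnegative and $\bm b,\bm b'$ are $\kappa$-close, so $\bm y,\bm y'$ are $\kappa$-close. Normalizing back to probability distributions at most doubles $\kappa$. \qed

\subsection{Proof of Proposition~\ref{prop:complexity}}\label{app:complexity}

We drop the player index. Throughout, $\hat\sigma$ ranges over $\Sigma^*$.

\emph{Part 1: the weights.} By \eqref{eq:linear}, the gain of $(\hat\sigma,\hat\vpi)$ in round $t$ is
\[
\vq^{(t)}[\hat\sigma]\,\langle\vl^{(t)},\hat\vpi\rangle-\sum_{\sigma\succeq\hat\sigma}\vl^{(t)}[\sigma]\,\vq^{(t)}[\sigma],
\]
which is affine in $\hat\vpi$. So the current weights have the form $\vp[(\hat\sigma,\hat\vpi)]\propto\exp(c_{\hat\sigma}+\langle\bm\theta_{\hat\sigma},\hat\vpi\rangle)$. All the scalars $c_{\hat\sigma}$ and vectors $\bm\theta_{\hat\sigma}$ can be updated with $O(|\Sigma|^2)$ operations per round.

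Fix a trigger $\hat\sigma$ at $\hat\jmath$. For $j\succeq\hat\jmath$, the sums $Z_j=\sum_{\hat\vpi\in\Pi_j}e^{\langle\bm\theta_{\hat\sigma},\hat\vpi\rangle}$ satisfy the recursion
\[
Z_j=\sum_{a\in\cA_j}Z_{(j,a)},\qquad\text{where}\quad Z_{(j,a)}=e^{\bm\theta_{\hat\sigma}[(j,a)]}\prod_{j':\,\sigma_{j'}=(j,a)}Z_{j'} .
\]
Under $\vp$, the trigger $\hat\sigma$ has probability $\bm\lambda[\hat\sigma]\propto e^{c_{\hat\sigma}}Z_{\hat\jmath}$. Conditional on this trigger and on reaching $j$, the continuation chooses $a$ with probability $Z_{(j,a)}/Z_j$. Multiplying these ratios along paths gives the conditional mean $\bm w_{\hat\sigma}$ of the continuation. This takes $O(|\Sigma|)$ operations per trigger.

\emph{Part 2: the strategy.} By \eqref{eq:linear}, the fixed-point equation satisfied by $\vq$ reads
\begin{equation}\label{eq:balance}
\Big(\sum_{\hat\sigma\preceq\sigma}\bm\lambda[\hat\sigma]\Big)\vq[\sigma]=\sum_{\hat\sigma}\bm\lambda[\hat\sigma]\,\bm w_{\hat\sigma}[\sigma]\,\vq[\hat\sigma].
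\end{equation}
For $\sigma=(j,a)$, only triggers in $S_j$ contribute to the right-hand side. Process the information sets from the top down. At $j$, the equations \eqref{eq:balance} for $a\in\cA_j$, together with $\sum_a\vq[(j,a)]=\vq[\sigma_j]$, form a linear system in the $|\cA_j|$ unknowns $\vq[(j,a)]$.

This system has only one solution. Otherwise the difference $\bm v\ne\bm0$ of two solutions would sum to zero, and so would have entries of both signs. Write $\lambda_b=\bm\lambda[(j,b)]>0$ and $w_{ba}=\bm w_{(j,b)}[(j,a)]>0$. Then \eqref{eq:balance} would give, for each $a\in\cA_j$,
\[
\lambda_a|\bm v[a]|\le\Big|\sum_{b\in\cA_j}\lambda_bw_{ba}\bm v[b]\Big|<\sum_{b\in\cA_j}\lambda_bw_{ba}|\bm v[b]| .
\]
Summing over $a$ and using $\sum_aw_{ba}=1$ yields a contradiction. Gaussian elimination therefore recovers the coordinates of $\vq$ at $j$ in $O(|\cA_j|^3)$ operations. Setting up all the systems takes $O(|\Sigma|^2)$ operations in total. \qed

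\end{document}
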